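\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pistep}{\Pi_{\mathrm{step}}}
\newcommand{\SubOpt}{\textup{Sub-Opt}}
\newcommand{\Viol}{\textup{Violation}}

\begin{document}
\title{A Short Proof of the Sample Complexity Bound for Robust Constrained MDPs}
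\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a robust constrained Markov decision process (RCMDP), both the reward and a
utility constraint are evaluated under adversarial dynamics. Ganguly and Ghosh
proved that their algorithm, Robust Constrained Value Iteration (RCVI), is
$\epsilon$-feasible and competes within $\epsilon$ with every per-step feasible
policy after $\tilde{\cO}(|\cS||\cA|H^5/\epsilon^2)$ calls to a generative
model. Their result covers total variation, $\chi^2$ and KL uncertainty sets.
We give one short, self-contained proof for all three. A telescoping sum
compares RCVI directly with any per-step feasible policy, however it depends on
the history. A rearrangement then reduces the estimation error to finitely many
binomial proportions. The proof uses no robust dynamic programming theorem, no
duality and no covering argument. The algorithm, assumptions and benchmark are
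unchanged, and the original sample sizes follow with explicit constants.
\end{abstract}

\section{Introduction}
A constrained Markov decision process (CMDP) asks for a policy of high reward
whose expected utility reaches a given threshold~\cite{altman}. When the policy
is learned on a simulator, a small modeling error can make it infeasible. A
robust CMDP (RCMDP) guards against this by letting an adversary perturb the
simulator's transition probabilities.

Policy optimization methods for RCMDPs come with bounds on the number of
iterations~\cite{kitamura,ganguly_iter}. Ganguly and Ghosh~\cite{gg} bounded the
number of \emph{samples} used by a value iteration algorithm, RCVI. Their proof
has two parts. The first constructs a feasible region in a budget-augmented
state space, obtains an optimal Markov policy on it from robust dynamic
programming~\cite{iyengar}, and evaluates that policy and the output of RCVI in
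both the true and the empirical model. The second bounds the error of one
empirical Bellman update. It uses a different dual formula for each divergence,
nets for two of the dual variables, and the inequalities of Hoeffding and
Bernstein. We know of no other proof, and we ask:
\begin{center}
{\em Can the guarantee be read off from the values that RCVI computes,\\
by one argument for all three uncertainty sets?}
\end{center}

We show that it can. The underlying problem is
\begin{align}\label{eq:rcmdp}
\max_\pi\ V^\pi_r\quad\text{subject to}\quad V^\pi_g\ge b,
\qquad\text{where}\quad
V^\pi_j=\inf_{\xi}\E^{\pi,\xi}\Big[\sum_{h=1}^Hj_h(s_h,a_h)\Big].
\end{align}
Here $j$ is the reward $r$ or the utility $g$, and $\xi$ ranges over the dynamic
adversaries of Section~\ref{sec:form}. Performance is measured as in~\cite{gg}.

\begin{definition}
Let $\Pistep$ be the class of per-step feasible policies
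(Definition~\ref{def:step}). For a policy $\hat\pi$, put
\[
\SubOpt(\hat\pi)=\sup_{\pi\in\Pistep}V^\pi_r-V^{\hat\pi}_r,
\qquad
\Viol(\hat\pi)=b-V^{\hat\pi}_g .
\]
\end{definition}

\textbf{Our Contributions}:
\begin{itemize}
\item We compare RCVI with an arbitrary $\pi\in\Pistep$ by playing $\pi$ against
one explicit adversary (Lemma~\ref{lem:compare}). This removes the feasible
region, the optimal Markov benchmark and its empirical evaluation. The same
lemma handles rounded budgets.
\item We bound the change in a worst-case expectation by carrying each
distribution in one ball to a distribution in the other
(Lemma~\ref{lem:stable}). This replaces the three dual formulas and the nets.
The only concentration inequality left is a binomial tail bound, whose short
proof is included.
\item These lemmas give the three sample complexity theorems of~\cite{gg} over
their whole parameter range (Corollary~\ref{cor:gg}). They also show that RCVI
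does not need the factor $1/\rho^2$ that the $\chi^2$ and KL bounds carry at a
small radius $\rho$ (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Other Related Works}
\textbf{RCMDP:} The model, the benchmark and the algorithm are those
of~\cite{gg}. Earlier uses of a budget in the state
include~\cite{bauerle,mcmahan}. The first step in our proof of
Lemma~\ref{lem:compare} is the feasibility part of the joint induction
in~\cite{gg}, run on histories in place of augmented states.

\textbf{Robust MDP:} Xu, Panaganti and Kalathil~\cite{xu} treat the unconstrained
problem by the dual method that~\cite{gg} follows. We keep two of their ideas:
fresh samples are independent of the values already computed, and only those
values need to be concentrated. Our telescoping sums are a form of the
simulation lemma~\cite{kearns}. The improved factors in Theorem~\ref{thm:main}
are known for unconstrained discounted problems; see~\cite{shi} for $\chi^2$
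and~\cite{li,wang} for KL. The reduction of a large KL ball to a worst successor,
used in Appendix~\ref{app:cor}, also appears in~\cite{wang}.

\textbf{Risk measures:} Lemma~\ref{lem:stable} rests on a finite version of
Kusuoka's representation of law-invariant risk measures~\cite{kusuoka}, which we
construct directly. The closest argument we know is that of Levy, Carmon, Duchi
and Sidford~\cite[Proposition~1]{levy}. They combine this representation with
binomial tails and the Cauchy--Schwarz inequality to bound the \emph{bias} of the
empirical $\chi^2$ objective. Bartl and Tangpi~\cite{bartl} use the
representation for general plug-in estimates, and Huang et al.~\cite{huang} use
empirical distribution functions to control robust Bellman targets. The binomial
bound goes back to Okamoto~\cite{okamoto}.

\section{Problem Formulation}\label{sec:form}
\textbf{Robust CMDP}: The state and action spaces $\cS,\cA$ are finite, the
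horizon is $H$, and the initial state is $s_1$. Rewards and utilities are
deterministic, with $r_h(s,a),g_h(s,a)\in[0,1]$, and $b\in[0,H]$. This is the
normalization used in the proofs of~\cite{gg}. Payoffs in $[-1,1]$ reduce to it
by an affine change that halves $\epsilon$.

\textbf{Uncertainty sets}: Fix $\rho>0$. For $p\in\Delta(\cS)$ and $W:\cS\to\R$,
write $pW=\sum_sp(s)W(s)$ and
\[
\cP(p)=\{q\in\Delta(\cS):D(q,p)\le\rho\},\qquad
\cL_pW=\min_{q\in\cP(p)}qW .
\]
For total variation (TV), $D(q,p)=\frac12\|q-p\|_1=\sum_s(q(s)-p(s))_+$. For
$\chi^2$ and KL, $D(q,p)$ is infinite unless
$\mathrm{supp}(q)\subseteq\mathrm{supp}(p)$, in which case
\[
D(q,p)=\sum_{s:\,p(s)>0}p(s)\,f\Big(\frac{q(s)}{p(s)}\Big),\qquad
f(v)=\begin{cases}v^2-1&(\chi^2),\\ v\log v&(\mathrm{KL}).\end{cases}
\]
The balls are compact, so the minimum is attained. The nominal transition laws
$P^0_{h,s,a}$ are unknown, and a generative model supplies independent samples
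from them. Let $\zeta$ be the smallest positive entry among these laws.

\textbf{Adversary model}: A policy draws $a_h$ from a law
$\pi_h(\cdot\mid\tau_h)$ that may depend on the whole history
$\tau_h=(s_1,a_1,\dots,s_h)$. An adversary $\xi$ sees $(\tau_h,a_h)$ and picks
the law of $s_{h+1}$ from $\cP(P^0_{h,s_h,a_h})$. The successors it can produce
from $(h,s,a)$ form a set $\cN_h(s,a)$, which is $\cS$ for TV and
$\mathrm{supp}(P^0_{h,s,a})$ for $\chi^2$ and KL.

\begin{definition}[Per-step feasibility]\label{def:step}
Call $\tau_h$ \emph{$\pi$-reachable} if $\pi_k(a_k\mid\tau_k)>0$ and
$s_{k+1}\in\cN_k(s_k,a_k)$ for all $k<h$. The class $\Pistep$ consists of the
policies $\pi$ for which $\sum_{h=1}^Hg_h(s_h,a_h)\ge b$ on every
$\pi$-reachable $\tau_{H+1}$.
\end{definition}
The definition in~\cite{gg} also requires this inequality in worst-case
conditional expectation at each shorter reachable history. That requirement
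follows by averaging, so the class is the same.

\begin{assumption}\label{ass:feas}
$\Pistep$ is nonempty.
\end{assumption}

\section{Algorithm}
\paragraph{Augmented state}
RCVI takes a finite set $\cC\subset[-H,H]$ and a rounding map
$\Gamma:\R\to\cC$. Its policy acts on $z_h=(s_h,\hat c_h)$, where
\[
\hat c_1=\Gamma(b),\qquad \hat c_{h+1}=\Gamma\big(\hat c_h-g_h(s_h,a_h)\big).
\]
Note that $(\tau_h,a_h)$ determines $\hat c_{h+1}$. As in~\cite{gg}, we begin
with discrete utilities.

\begin{assumption}\label{ass:disc}
Every remaining budget $b-\sum_{k<h}g_k(s_k,a_k)$ belongs to $\cC$ and is fixed
by $\Gamma$.
\end{assumption}
We use this assumption only through the following property, which it gives with
$\gamma=0$:
\begin{align}\label{eq:track}
\sum_{h=1}^Hg_h-b\ \le\ -\hat c_{H+1}\ \le\ \sum_{h=1}^Hg_h-b+\gamma
\qquad\text{on every trajectory.}
\end{align}

\paragraph{Per-state decision}
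Algorithm~\ref{alg} restates RCVI. At each augmented state $z$ it solves the
linear program
\begin{align}\label{eq:lp}
\max_{\alpha\in\Delta(\cA)}\ \langle\alpha,\hat Q_{r,h}(z,\cdot)\rangle
\quad\text{s.t.}\quad
\langle\alpha,\hat Q_{g,h}(z,\cdot)\rangle\ge-\kappa .
\end{align}
By induction, the reward values at step $h$ lie in $[0,H+1-h]$ and the utility
values lie in $[-H,H]$. The clipping in~\cite{gg} therefore has no effect, and
we omit it.

\begin{algorithm}[tbh]
\caption{RCVI (Ganguly and Ghosh~\cite{gg})}
\label{alg}
\textbf{Input:} $\cC$, $\Gamma$, $D$, $\rho$, a slack $\kappa\ge0$ and a sample
size $N\ge1$.
\begin{algorithmic}[1]
\STATE Set $\hat V_{r,H+1}(s,c)=0$ and $\hat V_{g,H+1}(s,c)=-c$ on $\cS\times\cC$.
\FOR{$h=H,\dots,1$}
\STATE For each $(s,a)$, let $\hat P^0_{h,s,a}$ be the empirical law of $N$ new
samples from $P^0_{h,s,a}$.
\STATE For each $(s,c,a)$, with $c'=\Gamma(c-g_h(s,a))$, set
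\begin{align*}
\hat Q_{r,h}(s,c,a)&=r_h(s,a)+\cL_{\hat P^0_{h,s,a}}\hat V_{r,h+1}(\cdot,c'),\\
\hat Q_{g,h}(s,c,a)&=\cL_{\hat P^0_{h,s,a}}\hat V_{g,h+1}(\cdot,c').
\end{align*}
\STATE For each $z$, let $\hat\pi_h(\cdot\mid z)$ solve~\eqref{eq:lp}. If
\eqref{eq:lp} is infeasible, play a maximizer of $\hat Q_{g,h}(z,\cdot)$.
\STATE For each $z$ and $j\in\{r,g\}$, set
$\hat V_{j,h}(z)=\langle\hat\pi_h(\cdot\mid z),\hat Q_{j,h}(z,\cdot)\rangle$.
\ENDFOR
\STATE \textbf{Output} $\hat\pi$.
\end{algorithmic}
\end{algorithm}

\section{Results}
\subsection{Main Results}
The divergence enters the bound through two numbers, $K$ and $M$:
\begin{center}
\begin{tabular}{cccc}
\toprule
 & TV & $\chi^2$ & KL\\
\midrule
$K$ & $1$ & $1+\rho$ & $1/\zeta$\\
$M$ & $2|\cS|^2|\cA||\cC|$ & $2|\cS|^2|\cA||\cC|$ & $|\cS|^2|\cA|$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:feas} and~\ref{ass:disc} hold, and let $\epsilon>0$ and
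$\delta\in(0,1)$. If $\kappa=\epsilon/2$ and
\begin{align}\label{eq:N}
N\ \ge\ \frac{128\,KH^4}{\epsilon^2}\log\frac{3M}{\delta},
\end{align}
then with probability at least $1-\delta$ the output of RCVI satisfies
$\Viol(\hat\pi)\le\epsilon$ and $\SubOpt(\hat\pi)\le\epsilon$.
\end{theorem}
The proof is in Section~\ref{sec:analysis}. In total RCVI draws
$N_{\mathrm{tot}}=N|\cS||\cA|H$ samples. The next statement is
Theorems~VI.1--VI.3 of~\cite{gg}, with their absolute constants set to $1024$.

\begin{corollary}\label{cor:gg}
Theorem~\ref{thm:main} remains true when~\eqref{eq:N} is replaced by
$N_{\mathrm{tot}}\ge1024\,\Lambda\,|\cS||\cA|H^5/\epsilon^2$, where
\[
\Lambda=\begin{cases}
\log\big(|\cS||\cA||\cC|H/(\epsilon\delta)\big)&\text{for TV},\\
c(\rho)\log\big(|\cS||\cA||\cC|Hc(\rho)/(\epsilon\delta)\big)&\text{for }\chi^2,\\
(\rho\zeta)^{-2}\log\big(|\cS|^2|\cA|H/\delta\big)&\text{for KL, with }\epsilon\le4H^2/\rho,
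\end{cases}
\]
and $c(\rho)=(1+\rho)^2/(\sqrt{1+\rho}-1)^2$.
\end{corollary}
Appendix~\ref{app:cor} compares the sample sizes.

\subsection{Analysis}\label{sec:analysis}
\paragraph{Violation and reward bounds}
Consider the one-step errors on the value functions that RCVI computes:
\[
\eta_h=\max_{s,\,a,\,c\in\cC,\,j\in\{r,g\}}
\Big|\cL_{P^0_{h,s,a}}\hat V_{j,h+1}(\cdot,c)
-\cL_{\hat P^0_{h,s,a}}\hat V_{j,h+1}(\cdot,c)\Big|,
\qquad \eta=\sum_{h=1}^H\eta_h .
\]

\begin{lemma}[Comparison]\label{lem:compare}
Under Assumption~\ref{ass:feas} and~\eqref{eq:track}, almost surely
$\Viol(\hat\pi)\le\kappa+\gamma+\eta$ and $\SubOpt(\hat\pi)\le2\eta$.
\end{lemma}
\begin{proof}
Fix the samples and any $\pi\in\Pistep$. The samples lie in the nominal
supports, so every law in $\cP(\hat P^0_{h,s,a})$ is supported on $\cN_h(s,a)$.

\emph{Step 1 (the actions of $\pi$ are feasible).}
We claim that at each $\pi$-reachable $\tau_h$,
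\begin{align}\label{eq:claim}
\hat V_{g,h}(z_h)\ge-\kappa,
\qquad\text{and}\qquad
\hat Q_{r,h}(z_h,a)\le\hat V_{r,h}(z_h)\ \text{ if $h\le H$, $\pi_h(a\mid\tau_h)>0$.}
\end{align}
For $h=H+1$, \eqref{eq:track} gives $-\hat c_{H+1}\ge0$. Assume the claim at
$h+1$, and let $\pi_h(a\mid\tau_h)>0$. Every extension $(\tau_h,a,s')$ with
$s'\in\cN_h(s_h,a)$ is $\pi$-reachable, so $\hat Q_{g,h}(z_h,a)\ge-\kappa$. The
point mass at $a$ is thus feasible for~\eqref{eq:lp}. An optimal solution
satisfies the constraint and scores at least as much as this point mass, which
is~\eqref{eq:claim}.

\emph{Step 2 ($\hat\pi$ against any adversary).}
Run $\hat\pi$ against any $\xi$. By the definitions of $\cL$ and $\eta_h$,
\begin{align*}
\E\big[r_h+\hat V_{r,h+1}(z_{h+1})\mid\tau_h,a_h\big]&\ge\hat Q_{r,h}(z_h,a_h)-\eta_h,\\
\E\big[\hat V_{g,h+1}(z_{h+1})\mid\tau_h,a_h\big]&\ge\hat Q_{g,h}(z_h,a_h)-\eta_h .
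\end{align*}
Under $\hat\pi$ we have $\E[\hat Q_{j,h}(z_h,a_h)]=\E[\hat V_{j,h}(z_h)]$. Taking
expectations and summing over $h$ gives
\[
\E\sum_hr_h\ge\hat V_{r,1}(z_1)-\eta,\qquad
\E[-\hat c_{H+1}]\ge\hat V_{g,1}(z_1)-\eta\ge-\kappa-\eta .
\]
Hence $V^{\hat\pi}_r\ge\hat V_{r,1}(z_1)-\eta$, and by~\eqref{eq:track},
$\Viol(\hat\pi)\le\kappa+\gamma+\eta$.

\emph{Step 3 ($\pi$ against one adversary).}
Run $\pi$ against the adversary that picks $q\in\cP(P^0_{h,s_h,a_h})$ to minimize
$q\hat V_{r,h+1}(\cdot,\hat c_{h+1})$. The resulting histories are
$\pi$-reachable, so by~\eqref{eq:claim},
\[
\E\big[r_h+\hat V_{r,h+1}(z_{h+1})\mid\tau_h,a_h\big]
\le\hat Q_{r,h}(z_h,a_h)+\eta_h\le\hat V_{r,h}(z_h)+\eta_h .
\]
Summing as before, $V^\pi_r\le\E\sum_hr_h\le\hat V_{r,1}(z_1)+\eta\le V^{\hat\pi}_r+2\eta$.
\end{proof}

\paragraph{One-step concentration}
Given $W:\cS\to\R$, number the states $1,\dots,n$ so that
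$W(1)\le\dots\le W(n)$, breaking ties by a fixed rule, and put
$B_i=\{1,\dots,i\}$. The \emph{test sets} of $W$ are $B_1,\dots,B_n$ for TV and
$\chi^2$, and the $n$ singletons for KL.

\begin{lemma}[Changing the center]\label{lem:stable}
Let $p,\tilde p\in\Delta(\cS)$ and $W:\cS\to[-H,H]$. For KL, assume that each
$\max\{p(s),\tilde p(s)\}$ is either $0$ or at least $\zeta$. If
$|\sqrt{p(B)}-\sqrt{\tilde p(B)}|\le t$ for every test set $B$, then
\[
|\cL_pW-\cL_{\tilde p}W|\le4H\sqrt K\,t .
\]
\end{lemma}

\begin{lemma}[Binomial tail~\cite{okamoto}]\label{lem:binom}
If $N\hat x$ is binomial with parameters $N$ and $x$, then
$\Pr(|\sqrt{\hat x}-\sqrt x|>u)\le2e^{-Nu^2}$ for all $u\ge0$.
\end{lemma}
The two lemmas are proved in Appendices~\ref{app:stable} and~\ref{app:binom}.

\paragraph{Sample size}
It remains to combine the three lemmas.
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_h$ be the maximum of
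$\big|\hat P^0_{h,s,a}(B)^{1/2}-P^0_{h,s,a}(B)^{1/2}\big|$ over all $(s,a)$ and
all test sets $B$ of the functions $\hat V_{j,h+1}(\cdot,c)$. Since
$\mathrm{supp}(\hat P^0_{h,s,a})\subseteq\mathrm{supp}(P^0_{h,s,a})$,
Lemma~\ref{lem:stable} applies and gives $\eta_h\le4H\sqrt K\,t_h$.

There are at most $M$ triples $(s,a,B)$, and they are determined before the
step-$h$ samples are drawn. Condition on the samples already drawn.
Lemma~\ref{lem:binom} and a union bound give
\begin{align}\label{eq:tail}
\Pr(t_h>u)\le2Me^{-Nu^2}.
\end{align}
Hence $\E e^{Nt_h^2/2}\le1+\int_1^\infty2Mv^{-2}\,dv\le3M$. By convexity, the
average $\bar t=\frac1H\sum_ht_h$ also satisfies $\E e^{N\bar t^2/2}\le3M$. By
Markov's inequality, with probability at least $1-\delta$,
\begin{align}\label{eq:eta}
\eta\ \le\ 4H^2\sqrt K\,\bar t\ \le\ 4H^2\sqrt{\frac{2K\log(3M/\delta)}{N}} .
\end{align}
Under~\eqref{eq:N} the right side is at most $\epsilon/2$. Now apply
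Lemma~\ref{lem:compare} with $\gamma=0$.
\end{proof}

\subsection{Extension: Continuous Utilities}
Assumption~\ref{ass:disc} can be dropped by using the grid of~\cite{gg}. Let
$\cC=(-H+\epsilon_0\mathbb Z)\cap[-H,H]$, and let $\Gamma(x)$ be the largest
point of $\cC$ not exceeding $\max\{x,-H\}$. The exact budget
$c_h=b-\sum_{k<h}g_k$ stays in $[-H,H]$, so induction gives
$c_h-h\epsilon_0\le\hat c_h\le c_h$. Thus~\eqref{eq:track} holds with
$\gamma=(H+1)\epsilon_0$.

Take $\epsilon_0=\epsilon/(3(H+1))$ and $\kappa=\epsilon/3$, and replace $128$ by
$288$ in~\eqref{eq:N}. Then~\eqref{eq:eta} gives $\eta\le\epsilon/3$, and
Lemma~\ref{lem:compare} bounds both the violation and the sub-optimality in the
original problem by $\epsilon$. For $\epsilon\le H$, the grid has
$\cO(H^2/\epsilon)$ points.

\section{Conclusion and Future Works}
The guarantee for RCVI follows from a telescoping comparison, a rearrangement
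and a binomial tail bound. The benchmark enters only through Step~1 of
Lemma~\ref{lem:compare}, which shows that each action of a per-step feasible
policy is feasible for the linear program. This can fail for a policy that meets
the constraint only in expectation. Our argument therefore does not address the
question, raised in~\cite{gg}, of competing with the optimum
of~\eqref{eq:rcmdp}. We have also not tried to improve the power of $H$.

\appendices
\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
Fix $q\in\cP(p)$. For any $\tilde q\in\Delta(\cS)$, summation by parts gives
\[
\tilde qW-qW=\sum_{i<n}\big(W(i+1)-W(i)\big)\big(q(B_i)-\tilde q(B_i)\big).
\]
The increments of $W$ are nonnegative and sum to at most $2H$. It therefore
suffices to find $\tilde q\in\cP(\tilde p)$ with
$q(B_i)-\tilde q(B_i)\le2\sqrt K\,t$ for all $i$. Indeed, this gives
$\cL_{\tilde p}W\le\cL_pW+4H\sqrt K\,t$, and the hypotheses are symmetric in $p$
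and $\tilde p$.

\emph{Step 1 (construction).}
We choose a nondecreasing concave $\psi:[0,1]\to[0,1]$ such that $\psi(1)=1$ and
$q(B)\le\psi(p(B))$ for all $B\subseteq\cS$. We then define the distribution
$\tilde q$ by
\[
\tilde q(B_i)=\psi\big(\tilde p(B_i)\big),\qquad i=1,\dots,n,
\]
and check that $\tilde q\in\cP(\tilde p)$.

For TV, take $\psi(x)=\min\{1,x+\rho\}$. Then
$\tilde q(1)\le\tilde p(1)+\rho$. Since $\psi$ is $1$-Lipschitz,
$\tilde q(i)\le\tilde p(i)$ for $i\ge2$. Hence $D(\tilde q,\tilde p)\le\rho$.

For $\chi^2$ and KL, let $w$ be the step function on $[0,1]$ that has one step of
height $q(s)/p(s)$ and length $p(s)$ for each $s\in\mathrm{supp}(p)$, arranged
from highest to lowest. Take $\psi(x)=\int_0^xw$, the Neyman--Pearson curve of
$q$ against $p$. The mass $q(B)$ is the integral of $w$ over a set of length
$p(B)$, so it is at most $\psi(p(B))$. The mass $\tilde q(i)$ is the integral of
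$w$ over an interval of length $\tilde p(i)$, and these intervals partition
$[0,1]$. Thus $\tilde q$ vanishes wherever $\tilde p$ does, and Jensen's
inequality on each interval gives
\[
D(\tilde q,\tilde p)\le\int_0^1f(w)=D(q,p)\le\rho .
\]

\emph{Step 2 (estimate).}
Put $x=p(B_i)$ and $y=\tilde p(B_i)$, so that
$q(B_i)-\tilde q(B_i)\le\psi(x)-\psi(y)$. We may assume $y<x$, because $\psi$ is
nondecreasing. Then
\begin{align}\label{eq:two}
x-y\le2\sqrt x\,(\sqrt x-\sqrt y),\qquad
\psi(x)-\psi(y)\le\psi(x)\,\frac{x-y}{x},
\end{align}
where the second inequality follows from concavity and $\psi(0)\ge0$.
\begin{itemize}
\item \emph{TV.} Here $\psi(x)-\psi(y)\le x-y\le2t$.
\item \emph{$\chi^2$.} Since $\int_0^1w^2\le1+\rho$, the Cauchy--Schwarz
inequality gives $\psi(x)\le\sqrt{(1+\rho)x}$. By~\eqref{eq:two},
$\psi(x)-\psi(y)\le2\sqrt{1+\rho}\;t$.
\item \emph{KL.} If $p(s)>\tilde p(s)$, then $p(s)\ge\zeta$, so
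$p(s)-\tilde p(s)\le2t\sqrt{p(s)}\le2t\,p(s)/\sqrt\zeta$. Summing over such
$s\in B_i$ gives $x-y\le2tx/\sqrt\zeta$. By~\eqref{eq:two} and $\psi\le1$,
$\psi(x)-\psi(y)\le2t/\sqrt\zeta$.
\end{itemize}
In each case the bound is $2\sqrt K\,t$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:binom}}\label{app:binom}
The case $x=0$ is trivial. For $x,y>0$, put $\lambda=\sqrt{y/x}$. Using
$v\le e^{v-1}$ twice,
\[
\E\lambda^{N(\hat x-y)}=\big(1+x(\lambda-1)\big)^N(1/\lambda)^{Ny}
\le e^{Nx(\lambda-1)+Ny(1/\lambda-1)}=e^{-N(\sqrt x-\sqrt y)^2}.
\]
By Markov's inequality, this bounds $\Pr(\hat x\ge y)$ when $y\ge x$, and
$\Pr(\hat x\le y)$ when $y\le x$. Take $\sqrt y=\sqrt x\pm u$. If $u\ge\sqrt x$,
the lower tail event is empty. \hfill$\square$

\section{Proof of Corollary~\ref{cor:gg}}\label{app:cor}
The hypothesis reads $N\ge1024\,\Lambda H^4/\epsilon^2$. If $\epsilon\ge H$,
every policy satisfies the conclusion. If $|\cS|=1$, then $\eta=0$ and
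Lemma~\ref{lem:compare} applies. So assume $\epsilon<H$ and $|\cS|\ge2$.

\emph{TV and $\chi^2$.}
We have $3M/\delta\le(|\cS||\cA||\cC|/\delta)^5$ and $c(\rho)\ge1+\rho$. Hence
$K\log(3M/\delta)\le5\Lambda$, and~\eqref{eq:N} holds.

\emph{KL.}
Put $\ell=\log(MH/\delta)$, so that $\Lambda=\ell/(\rho\zeta)^2$. Since $M\ge4$,
we have $\log(3M/\delta)\le2\ell$. If $\rho\le2/\sqrt\zeta$, then
$K\log(3M/\delta)\le8\Lambda$, and~\eqref{eq:N} holds.

Otherwise $\rho>2/\sqrt\zeta\ge\log(4/\zeta)$. The condition
$\epsilon\le4H^2/\rho$ gives $N\ge64\ell/\zeta^2$. By~\eqref{eq:tail}, all $t_h$
are at most $\sqrt\zeta/2$, except with probability at most
$2MHe^{-16\ell}\le\delta$. On that event, each state of $\cN_h(s,a)$ has mass at
least $\zeta/4$ under both $P^0_{h,s,a}$ and $\hat P^0_{h,s,a}$, so its point
mass lies in both balls. Both worst-case expectations of any $W$ then equal
$\min_{\cN_h(s,a)}W$. Thus $\eta=0$, and Lemma~\ref{lem:compare} gives the
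conclusion. \hfill$\square$

\end{document}
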